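# Quantile Geometry in Two Coordinate Systems: Where Finite-Rank Causal Models Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal mechanism can be described in quantile coordinates or in observed coordinates, and recent discovery methods impose finite rank in one or the other. We determine which mechanisms have finite rank in both. If the drift ratio and the causal velocity of a real-analytic mechanism have finite rank, with arbitrary bases, then both ranks are at most three, and the effect is locally an increasing function of a Möbius transformation of the noise. Both ranks are at most two exactly for post-nonlinear heteroscedastic noise models. For smooth mechanisms, the Möbius representation holds on a dense open set. This rigidity gives identifiability results with no genericity condition. Under Gaussian location–scale noise with scale bounded away from zero, the reverse drift ratio has infinite rank for every positive analytic cause density, unless the copula is Gaussian. Dependence created by a finite-state hidden common cause, with positive analytic component densities, has infinite rank in both directions.

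## 1 Introduction

Functional methods orient a pair of variables by finding the direction in which the conditional distribution is simple. The classical notions of simplicity are additive, post-nonlinear (PNL), and location–scale noise (Hoyer et al., 2008; Zhang & Hyvärinen, 2009; Immer et al., 2023). All are special cases of the post-nonlinear heteroscedastic noise model (PNL-HNM), $Y=g\{a(X)+b(X)\varepsilon\}$.

Two recent frameworks replace this equation by a rank condition. Let $Q(x,u)$ be the conditional quantile surface. The quantile partial effect (QPE) framework requires the causal velocity $\psi=Q_x$ to have finite rank as a function of $(x,y)$ (Xi et al., 2025; Chen et al., 2026). The finite-rank drift-ratio (FRDR) framework requires $R=Q_x/Q_u$ to have finite rank as a function of $(x,u)$ (Anonymous, 2026). The latter paper observes that passing from $\psi$ to $R$ can change the rank.

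We ask when both ranks can be finite. Each framework allows any number of freely chosen basis functions, so one might expect their overlap to grow with the rank bounds. It stops at rank three, with the *projective noise model*

$$Y=g\left(\frac{a(X)+b(X)\varepsilon}{1+c(X)\varepsilon}\right),\qquad X\perp\!\!\!\perp\varepsilon. \tag{1}$$

**Contributions.** Theorem 1 shows that (1) is the entire overlap and lists the possible pairs of finite ranks. It also characterizes PNL-HNM by two rank bounds. Corollary 1 determines the corresponding overlaps for low-rank quantile surfaces and conditional transformation models.

We then apply this rigidity in the anticausal direction. Bayes' rule preserves some finite structure in observed coordinates, whatever the cause density. A finite reverse drift-ratio rank would add finite structure in quantile coordinates. For exponential-family mechanisms, this leaves only the reverse ranks $1$, $2$, and $\infty$ (Theorem 2). For Gaussian noise with scale bounded below, the only finite case is the Gaussian copula (Theorem 3).

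## 2 Related work

PNL-HNM has velocity rank at most two (Chen et al., 2026) and drift-ratio rank at most two (Anonymous, 2026). The second paper also gives a low-rank quantile surface (LRQS; Kamimura & Pham, 2026) of infinite drift-ratio rank. Quantile regression and distribution regression are likewise known to be non-nested (Chernozhukov et al., 2013). These results give inclusions and counterexamples. To our knowledge, the intersections have not been determined.

**No exceptional set is left unspecified.** For each reverse rank bound, Theorem 1 of Anonymous (2026) confines the cause density locally to finite-parameter families. It does not say whether these families contain an actual exception. Khemakhem et al. (2021) treat Gaussian location–scale noise against a reverse model that also has Gaussian noise. Our Theorem 3 covers every finite reverse rank and every reverse basis. Lindley (1958), Ferguson (1962), and Dynkin (1951) determine exponential families that are location or scale families. Theorem 2 derives such a group structure from a rank bound alone.

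**Sources of the methods.** Möbius transformation models appear in McCullagh (1996). We use Lie's classification of vector fields on the line and standard differential algebra (Kolchin, 1968; 1973). The use of derivations that preserve valuation rings comes from the theory of equations without movable singularities (Matsuda, 1980; Buium, 1986). Lie's theorem assumes a finite-dimensional space closed under brackets. Our task is to produce that space.

## 3 Models

### 3.1 Notation and regularity

Let $F(y\mid x)$ be the conditional distribution function, $f=F_y$, and $\kappa=\log f$. With $y=Q(x,u)$,

$$R(x,u)=-F_x(y\mid x),\qquad \psi(x,y)=-\frac{F_x(y\mid x)}{f(y\mid x)},\qquad R_u(x,u)=-\kappa_x(x,y). \tag{2}$$

**Assumption 1.** *The surface $Q$ is real-analytic on an open rectangle, $Q_u>0$, and $R\not\equiv0$. Basis functions and transformations are real-analytic.*

The *rank* of an analytic function $G(x,z)$ is the dimension of the span of its rows $G(x,\cdot)$ on a small rectangle. We use two standard consequences of the Wronskian criterion (see Gauchman & Rubel, 1989). On a connected domain, the rank does not depend on the rectangle. Over the meromorphic functions of $x$, the span of $G,G_x,G_{xx},\ldots$ has dimension equal to the rank, and it equals the span of the rows when the rank is finite.

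A *finite-rank quotient* is a ratio of two functions of finite rank. Such a quotient usually has infinite rank.

### 3.2 Four finite-rank classes

We consider the following classes locally, with no prescribed basis or rank bound. Here $h$ denotes some nonconstant function.

| Class | Coordinates | Function of finite rank |
|---|---|---|
| FRDR | $(x,u)$ | $R(x,u)$ |
| LRQS | $(x,u)$ | $h\{Q(x,u)\}$ |
| QPE | $(x,y)$ | $\psi(x,y)$ |
| CTM | $(x,y)$ | $h\{F(y\mid x)\}$ |

LRQS contains quantile regression on finitely many features. CTM contains distribution regression and the conditional transformation models of Hothorn et al. (2014) with finite tensor-product bases. Differentiation shows that $R$ is a finite-rank quotient under LRQS, and that $\psi$ is one under CTM.

### 3.3 Projective noise models

We call $Q$ *projective* near a point if $Q(x,\cdot)=g\circ m_x\circ q$ there, with $g',q'>0$ and $m_x$ an increasing Möbius map. This is the quantile form of (1). Affine maps $m_x$ give PNL-HNM, and translations give PNL.

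Regard the rows of $R$ as vector fields, with bracket $[\phi,\chi]=\phi\chi'-\phi'\chi$. Let $d$ be the dimension of the Lie algebra they generate. By analytic continuation, $d$ does not depend on the rectangle.

**Lemma 1.** *Near a point where $R\neq0$, the surface is PNL, PNL-HNM, or projective if and only if $d\le1$, $d\le2$, or $d\le3$, respectively. The same criteria hold for the Lie algebra generated by the rows of $\psi$.*

Appendix A gives the proof.

## 4 The overlap of the finite-rank classes

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

1. *Both $R$ and $\psi$ have finite rank.*
2. *Near some point, both $R$ and $\psi$ are finite-rank quotients.*
3. *The surface is projective near every point where $R\ne0$.*

*In this case*

$$(\operatorname{rank}R,\operatorname{rank}\psi)\in\{(1,1),(2,2),(2,3),(3,2),(3,3)\},$$

*and all five pairs occur. Both ranks are at most two if and only if the surface is PNL-HNM near every point where $R\neq0$.*

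*Proof sketch.* The functions that are finite-rank quotients in both coordinate systems form a field. It contains $R_x/R=\psi_x/\psi$, which depends on $u$ unless the rank is one. Composing quantile maps at two values of the cause shows that this field has transcendence degree one over the functions of $x$. A suitable subfield is therefore the function field of a projective curve. Differentiation in $x$ at fixed $u$ and at fixed $y$ both preserve its local rings. Their difference $R\,\partial_u$ is thus a vector field without poles, and a projective curve has at most three independent such fields. Appendix B gives the details. □

**Corollary 1.** *Near a point where $R\neq0$, the intersections of the classes are as follows.*

| $\cap$ | QPE | CTM |
|---|---|---|
| **FRDR** | projective | PNL-HNM |
| **LRQS** | PNL-HNM | PNL-HNM |

In particular, every mechanism of finite drift-ratio rank at least four has infinite velocity rank, and conversely with the two ranks exchanged. The same can happen at rank two. The FRDR simulations of Anonymous (2026) use the basis functions $u(1-u)$ and $u(1-u)(2u-1)$, whose iterated brackets have unbounded degree. With linearly independent analytic coefficients, these mechanisms belong to no QPE model of any rank.

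Theorem 1 also gives a membership score. Let $S_2$ be the fraction of the squared $L^2$ norm beyond the first two singular values, computed on a compact rectangle. Then $S_2(R)+S_2(\psi)=0$ exactly when $d\le2$. This score uses only first derivatives of $F$, whereas the QG-PNL-HNM score of Anonymous (2026) uses $R_{uu}$.

Analyticity can be removed at the cost of a nowhere dense set.

**Proposition 1.** *Let $Q$ be $C^\infty$ with $Q_u>0$. Suppose $R$ and $\psi$ are locally finite sums of products of smooth functions of their two arguments. Then $Q$ is projective near every point of a dense open set.*

Appendix C gives the proof.

**Remark 1 (Scope of the assumptions).** The two constraints must concern different coordinates. For $x,u>0$, the surface $Q=u^3+3xu^2-4x^3$ is LRQS and has $R=1-2x/u$ of rank two, yet $d=\infty$. Its velocity is algebraic, so quotients cannot be replaced by algebraic functions in Theorem 1.

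The projective class is larger than PNL-HNM even among models with full support. Transporting a Gaussian law by the velocity $\cos y+x\sin y$ gives the ranks $(3,2)$.

## 5 Identifiability without genericity

### 5.1 A gap in the reverse rank

The reverse velocity involves an integral of the cause density, so Theorem 1 does not apply to it directly. The next result replaces the hypothesis on $\psi$ by one on the density.

**Theorem 2.** *Let Assumption 1 hold. Suppose that, near some point, $\kappa_x$ and $\kappa_y$ are finite-rank quotients but no positive integer power of $f$ is. If $Q$ is FRDR or LRQS there, then $d\le3$.*

*If $\kappa$ has finite rank and $\kappa_{xy}\not\equiv0$, the hypotheses on $f$ hold, and the conclusion improves to $d\le2$.*

Appendix D gives the proof. The hypotheses on $f$ are symmetric in $x$ and $y$. They are also unchanged when $f$ is multiplied by $p_X(x)/p_Y(y)$. They therefore pass to the reverse conditional whenever it satisfies Assumption 1.

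Finite rank of $\kappa$ means that the conditional laws lie in a finite-dimensional exponential family. For every such mechanism, **the reverse drift-ratio rank is $1$, $2$, or $\infty$**. Raising the reverse rank bound above two adds no exceptional analytic law.

The condition on powers of $f$ cannot be dropped. Let $p(x,y)\propto(x+y)^{-1-1/n}$ on $(1,2)^2$. By (2), $R_{uu}=-\kappa_{xy}/f$, which is a nonzero function of $x$ times

$$\{(1-u)(x+1)^{-1/n}+u(x+2)^{-1/n}\}^{n-1}.$$

Since $R$ vanishes at $u=0$ and $u=1$, its rank is $n$. By symmetry, so is the reverse rank.

### 5.2 Gaussian noise and hidden common causes

**Theorem 3.** *Let $Y=a(X)+b(X)\varepsilon$, where $\varepsilon$ is standard Gaussian and independent of $X$. Let $X$ take values in an open interval $\mathcal X$, on which $a$, $b$, and $p_X>0$ are real-analytic. Assume that $\inf b>0$ and that $(a,b)$ is nonconstant.*

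*The reverse conditional is FRDR or LRQS on some rectangle if and only if $b$ is constant, $a:\mathcal X\to\mathbb R$ is a diffeomorphism, and $a(X)$ is Gaussian.*

A smooth output transformation with positive derivative only relabels the reverse conditioning variable, so the theorem also covers Gaussian PNL-HNM. The eight analytic mechanisms of Anonymous (2026, Table 6) all have nonconstant $b\ge0.4$. That paper checks numerically that their reverse rank exceeds two for Gaussian cause and noise. By Theorem 3, under Gaussian noise it is infinite for every positive analytic cause density.

**Proposition 2.** *Let $p(x,y)=\sum_{j=1}^m\pi_j\,p_j(x)r_j(y)$ be a finite mixture, where the $p_j$ and $r_j$ are positive real-analytic densities on open intervals $\mathcal X$ and $\mathcal Y$. Unless $X$ and $Y$ are independent, neither direction is FRDR or LRQS on any rectangle.*

Thus such a hidden common cause cannot exactly imitate a finite-rank mechanism. Appendix E proves both results.

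## 6 Limitations and conclusion

**Limitations.** The results concern population distributions of two scalar variables. Except for Proposition 1, they assume analyticity. Infinite rank makes every finite-rank score positive but gives no lower bound on it. We do not classify the overlap of two classes defined in the same coordinates.

**Conclusion.** Finite rank in quantile coordinates and finite rank in observed coordinates extend PNL-HNM in different ways, and they share only projective noise models. Because Bayes' rule preserves structure in observed coordinates, this rigidity can exclude all finite reverse drift-ratio ranks at once.

## A Proof of Lemma 1

For $j=1,2,3$, let $\mathfrak p_j$ be the polynomial vector fields of degree less than $j$. These are the Lie algebras of the translation, affine, and Möbius groups. Lie's theorem states that a finite-dimensional Lie algebra of analytic vector fields on the line, not all vanishing at a given point, equals some $\mathfrak p_j$ in a suitable local coordinate (Olver, 1995, Chapter 2).

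Suppose $Q(x,\cdot)=g\circ m_x\circ q$, with $m_x$ in the $j$th group. In the coordinate $q$, the rows of $R$ are $m_x^{-1}\dot m_x\in\mathfrak p_j$. Hence $d\le j$.

Conversely, let $d\le3$, and take an increasing coordinate $q$ from Lie's theorem. Solve $m_x^{-1}\dot m_x=R(x,\cdot)$ in the $d$th group, starting from the identity. Then $m_x\circ q$ and $Q$ both solve $G_x=RG_u$ with $G_u>0$. They are constant on the same characteristics, so locally they differ by an increasing output transformation (Anonymous, 2026, Lemma 2).

The inverse surface $F$ has drift ratio $F_x/F_y=-\psi$, and each of the three forms is preserved by inversion. This proves the last assertion. □

## B Proofs of Theorem 1 and Corollary 1

### B.1 Two derivations

We work with complex meromorphic germs at a point of the surface $y=Q(x,u)$. Let $k$, $\mathcal M_1$, and $\mathcal M_2$ be the fields of germs depending only on $x$, $u$, and $y$, respectively. The compositum $\mathbb L_i=k\mathcal M_i$ consists of the finite-rank quotients in the corresponding coordinates.

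Let $D_1$ and $D_2$ denote differentiation in $x$ at fixed $u$ and at fixed $y$. The constants of $D_i$ are $\mathcal M_i$, and

$$\Delta:=D_1-D_2=R\,\partial_u=\psi\,\partial_y. \tag{3}$$

Since $[D_1,\Delta]=[D_2,\Delta]$, taking commutators once and then again gives

$$\Delta_1:=R_x\partial_u=\psi_x\partial_y,\qquad R_{xx}\partial_u-\psi_{xx}\partial_y=[\Delta,\Delta_1]. \tag{4}$$

In particular, $R_x/R=\psi_x/\psi$. Hence $R$ has rank one if and only if $\psi$ does.

The following descent lemma is standard (Kolchin, 1973, Chapter II).

**Lemma 2.** *If a field $k\subset\mathbb E\subset\mathbb L_i$ is closed under $D_i$, then $\mathbb E=k(\mathbb E\cap\mathcal M_i)$.*

*Proof.* For $G\in\mathbb E$, there is a nontrivial relation

$$G\sum_jb_je_j=\sum_ja_je_j,$$

with $a_j,b_j\in\mathcal M_i$ and with $e_j\in k$ linearly independent over $\mathbb C$. The $D_i$-Wronskian of the elements $Ge_j,e_j$ therefore vanishes. These elements lie in $\mathbb E$, so they satisfy a nontrivial relation of the same form over its constants $\mathbb E\cap\mathcal M_i$. The $e_j$ remain independent over $\mathcal M_i$, so the coefficient of $G$ in that relation is nonzero. Solving for $G$ proves the claim. □

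### B.2 The dimension bound

**Proposition 3.** *Let $Q$ be a holomorphic germ with $Q_u\ne0$, $R\in\mathbb L_1$, and $\psi\in\mathbb L_2$. Then $d\le3$. If some nonconstant function of $u$ has finite rank in $(x,y)$, then $d\le2$.*

*Proof.* The claim is immediate if $\operatorname{rank}R\le1$. Assume otherwise. Then $R_x/R\notin k$, and the rows of $\psi$ are not all proportional.

**Construct the common field.** By (3), each $\mathbb L_i$ is closed under both $D_1$ and $D_2$. So is $\mathbb F=\mathbb L_1\cap\mathbb L_2$. Lemma 2 gives

$$\mathbb F=k\mathbb K_1=k\mathbb K_2,\qquad \mathbb K_i=\mathbb F\cap\mathcal M_i. \tag{5}$$

Since $R_x/R=\psi_x/\psi\in\mathbb F\setminus k$, the field $\mathbb K_1$ contains a nonconstant function $\rho(u)$. We first show that every $\sigma\in\mathbb K_1$ is algebraic over $\mathbb C(\rho)$.

**Compose two quantile maps.** For $t=(x,x')$, with both entries near the base value, put

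$$\gamma(t,u)=F\{Q(x,u)\mid x'\}.$$

The ratio

$$\frac{\gamma_x}{\gamma_{x'}}=-\frac{\psi\{x,Q(x,u)\}}{\psi\{x',Q(x,u)\}}$$

depends on $u$. Hence the Jacobian $\gamma_x\gamma_{x'u}-\gamma_{x'}\gamma_{xu}$ of the map $t\mapsto(\gamma,\gamma_u)$ is not identically zero.

By (5), $\rho\{F(y\mid x')\}$ is a rational expression in functions of $x'$ and elements of $\mathbb K_2$. After substituting $y=Q(x,u)$, these elements belong to $\mathbb L_1$. The substitution is a submersion, so no denominator becomes identically zero. The same holds for $\sigma$. Clearing denominators gives

$$\rho\{\gamma(t,u)\}=\frac{A_t(u)}{C_t(u)},\qquad \sigma\{\gamma(t,u)\}=\frac{B_t(u)}{C_t(u)}, \tag{6}$$

where $A_t,B_t,C_t$ lie in a fixed finite-dimensional space $E$ of holomorphic functions on a disc.

Choose a nearby point $(t_1,u_1)$ at which the Jacobian and $C_{t_1}(u_1)$ are nonzero. We may also require that $\rho$ and $\sigma$ are holomorphic at $v_1=\gamma(t_1,u_1)$ and that $\rho'(v_1)\ne0$. Near $v_1$, write $\sigma=H\circ\rho$, with $H$ holomorphic on a disc centered at $w_1=\rho(v_1)$.

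**Show that $H$ is algebraic.** Define

$$Z=\{(A,B,C)\in E^3:\ C(u_1)=1,\ A(u_1)=w_1,\ B/C=H(A/C)\text{ near }u_1\}.$$

This is an affine algebraic set. Indeed, $C(u_1)=1$ makes every Taylor coefficient of $A/C$ and $B/C$ at $u_1$ polynomial in $(A,B,C)$. Since $A/C-w_1$ has no constant term, the same holds for $H(A/C)$.

Along the curve $\{t:\gamma(t,u_1)=v_1\}$ near $t_1$, the triples in (6), divided by $C_t(u_1)$, belong to $Z$. Their slopes

$$(A_t/C_t)'(u_1)=\rho'(v_1)\gamma_u(t,u_1)$$

take infinitely many values, because the Jacobian is nonzero. The slope is therefore nonconstant on some irreducible component $Z_0$.

Take a small connected neighborhood $\Omega$ of a smooth point of $Z_0$. There is a disc around $u_1$ on which, for all triples in $\Omega$, $C$ has no zero and $A/C$ takes values in the domain of $H$. By the identity theorem, $B/C=H(A/C)$ on this disc.

The slope is nonconstant on $\Omega$. Hence for some $u_2$ in the disc, $e_1=A(u_2)/C(u_2)$ is nonconstant on $\Omega$. Put $e_2=B(u_2)/C(u_2)$. These are rational functions on $Z_0$ with $e_2=H(e_1)$ on $\Omega$. Their differentials are linearly dependent, so $P(e_1,e_2)=0$ for a nonzero polynomial $P$.

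Since $e_1(\Omega)$ is open, $P\{w,H(w)\}\equiv0$, and hence $P(\rho,\sigma)=0$. By (5), $\mathbb F$ is algebraic over $k(\rho)$.

**Pass to a projective curve.** Let $\mathbb F_0=k(\rho,D_2\rho)$. Both derivations map $k(\rho)$ into $\mathbb F_0$. Differentiating the minimal polynomial of $D_2\rho$ over $k(\rho)$ shows that both preserve $\mathbb F_0$.

By Lemma 2 and finite generation,

$$\mathbb F_0=k\mathbb K_1'=k\mathbb K_2',$$

where $\mathbb K_i'\subset\mathcal M_i$ is finitely generated over $\mathbb C$ and $\rho\in\mathbb K_1'$. The fields $k$ and $\mathcal M_i$ are linearly disjoint over $\mathbb C$. Thus $\mathbb K_i'$ has transcendence degree one and is the function field of a smooth projective complex curve $\mathcal C_i$.

After extension of scalars to $k$, each $\mathcal C_i$ is a smooth projective curve with function field $\mathbb F_0$. For either $i$, its local rings at closed points are exactly the nontrivial valuation rings of $\mathbb F_0$ containing $k$.

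If $\mathcal A$ is the coordinate ring of an affine open subset of $\mathcal C_i$, then $D_i$ acts on $k\otimes\mathcal A$ as $(d/dx)\otimes1$. It preserves this ring and its localizations. Consequently, both $D_1$ and $D_2$ preserve all the valuation rings.

Their difference $\Delta$ is $k$-linear, so it is an everywhere regular vector field:

$$\Delta\in k\otimes_{\mathbb C}\mathfrak v,\qquad \mathfrak v=H^0(\mathcal C_1,T\mathcal C_1). \tag{7}$$

The Lie algebra $\mathfrak v$ has dimension three in genus zero, one in genus one, and zero otherwise. Each $\xi\in\mathfrak v$ acts on $\mathbb K_1'$ as $\{\xi(\rho)/\rho'\}\partial_u$, and this identification preserves brackets. By (3) and (7), the rows of $R$ lie in $\mathfrak v$. Hence $d\le3$.

**Use a pole to improve the bound.** Suppose a nonconstant function of $u$ has finite rank in $(x,y)$. It belongs to $\mathbb K_1$, so we may take it as $\rho$. Let $\tau\in\mathbb K_1'$ be a local parameter at a pole of $\rho$ on $\mathcal C_1$. Then $D_2\tau=-\Delta\tau$.

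If $\Delta\tau$ were a unit at this point, each application of $D_2$ would raise the pole order of $\rho$ by exactly one. The functions $D_2^j\rho$, $j\ge0$, would be linearly independent over $k$, contradicting finite rank.

Thus $\Delta$ vanishes at the pole. In (7), we may replace $\mathfrak v$ by its subalgebra of fields vanishing there, which has dimension at most two. □

### B.3 Completion of the proofs

*Proof of Theorem 1.* Statement 1 implies statement 2. Proposition 3 and Lemma 1 show that statement 2 implies statement 3. Under statement 3, Lemma 1 bounds both ranks by $d\le3$.

By (4), one rank equals one exactly when the other does. This leaves the five listed pairs.

Suppose both ranks equal two. Then $R_{xx}\partial_u$ and $\psi_{xx}\partial_y$ lie in $k\Delta+k\Delta_1$. By (4), so does $[\Delta,\Delta_1]$. Writing $R=\alpha_1\phi_1+\alpha_2\phi_2$, we have

$$[\Delta,\Delta_1]=(\alpha_1\alpha_2'-\alpha_1'\alpha_2)\,[\phi_1,\phi_2]\,\partial_u,$$

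with a nonzero first factor. Hence $[\phi_1,\phi_2]\in\operatorname{span}\{\phi_1,\phi_2\}$, and $d=2$. Conversely, $d\le2$ bounds both ranks by two.

Every analytic $R$ is locally a drift ratio, as one sees by solving $Q_x=RQ_u$. The choices $R=1$ and $R=1+xu$ give $(1,1)$ and $(2,2)$.

For $R=1+xu^2$, equation (4) expresses $\psi,\psi_x,\psi_{xx}$ at $x=0$ as the vector fields $1,u^2,-2u$. The pair is $(2,3)$, and the inverse surface gives $(3,2)$. For $R=1+xu+x^2u^2$, the corresponding fields are $1,u,2u^2-1$, which gives $(3,3)$. □

*Proof of Corollary 1.* In all four intersections, $R\in\mathbb L_1$ and $\psi\in\mathbb L_2$, so Theorem 1 applies. Under CTM, the last assertion of Proposition 3 gives $d\le2$. Under LRQS, apply that assertion to the inverse surface and use Lemma 1.

Conversely, PNL-HNM belongs to all four classes, since $g^{-1}(Q)=a+bq$ and $q(F)=\{g^{-1}(y)-a\}/b$. □

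## C Proof of Proposition 1

We use Ritt's theorem of zeros in the following form (Pavlov et al., 2021, Corollary 1). Every nonzero, differentially finitely generated $\mathbb C$-algebra with two commuting derivations admits a unital differential homomorphism into the holomorphic functions on some domain in $\mathbb C^2$.

Let $\mathcal B$ consist of the functions $\partial_x^jR$ and their iterated brackets in $u$. We claim that the $u$-Wronskian $W$ of any four members vanishes.

Otherwise, restrict to a small open set on which $W$ has no zero. Consider the differential algebra generated by $Q$, $1/Q_u$, $1/W$, and the factors in the two finite sums, all viewed as functions of $(x,u)$. The two sum representations are polynomial identities in this algebra. Dependence of a factor on only $x$, $u$, or $y$ means that it is annihilated by $\partial_u$, $\partial_x$, or $\partial_x-R\partial_u$, respectively.

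Ritt's homomorphism preserves all these identities. It produces a holomorphic surface with both ranks finite and $W\neq0$, contradicting Proposition 3.

Now fix any open set. If $R$ vanishes on it, the conclusion is immediate there. Otherwise, choose a maximal number $e\le3$ of members $B_1,\ldots,B_e\in\mathcal B$ whose Wronskian is not identically zero on the set. Shrink to a rectangle on which it has no zero.

On this rectangle, every member of $\mathcal B$ is a combination of the $B_i$ with smooth coefficients depending only on $x$. By the product rule, this includes each $\partial_xB_i$. Solving the resulting linear system shows that the span of the $B_i(x,\cdot)$ is independent of $x$. This span is a Lie algebra that contains the rows of $R$ and has no common zero.

Choose a local coordinate in which one member is $\partial_w$. The algebra is then closed under $d/dw$, so its members are analytic in $w$. The proof of Lemma 1 now gives the projective form. □

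## D Proof of Theorem 2

We keep the notation of Appendix B.1. Note that $\kappa_{xy}\ne0$, since otherwise $f$ would have rank one.

Under FRDR, put $s=R_u=-\kappa_x$. Under LRQS, put $s=h(y)$. In both cases $R\in\mathbb L_1$, $s\in\mathbb L_2\setminus k$, and $s$ has finite rank in $(x,u)$. By Proposition 3, it suffices to prove that $\psi\in\mathbb L_2$.

**The density is transcendental.** Suppose $f$ has a monic minimal polynomial over $\mathbb L_2$, of degree $n$ and with constant term $c_0\ne0$. Applying $\partial_y$ and using minimality gives $\partial_yc_0=n\kappa_yc_0$. Then $f^n/c_0\in k$, contrary to the hypothesis.

**Separate the integrals.** Put $U_j=-D_2^{j+1}F$ and $\theta_j=U_j/f$, so that $\theta_0=\psi$. Since $\partial_yU_j=-D_2^{j+1}f\in f\mathbb L_2$,

$$D_2\theta_j=\theta_{j+1}-\kappa_x\theta_j,\qquad \partial_y\theta_j+\kappa_y\theta_j\in\mathbb L_2. \tag{8}$$

Let $m$ be the rank of $s$ in $(x,u)$. From $1,U_0,\ldots,U_{m-1}$, select a basis $V_0=1,V_1,\ldots,V_r$ of their $k$-span modulo $f\mathbb L_2$. We claim that $V_1,\ldots,V_r$ are algebraically independent over $\mathbb L_2(f)$.

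Ostrowski's theorem concerns differential field extensions of characteristic zero with no new constants. It states that antiderivatives of elements of the base field are algebraically independent unless a nontrivial constant linear combination lies in the base field (Kolchin, 1968). We apply it to $\partial_y$, whose constants are $k$.

Suppose such a combination $V$ lies in $\mathbb L_2(f)$. The derivation $\mathcal E=f\,\partial/\partial f$ of this field commutes with $\partial_y$. Since $\partial_yV\in f\mathbb L_2$, we obtain $c:=\mathcal EV-V\in k$. Then $\mathcal E\{(V+c)/f\}=0$, so $V+c\in f\mathbb L_2$. This contradicts the choice of basis and proves the claim.

Thus the elements $z_i=V_i/f$, $0\le i\le r$, are algebraically independent over $\mathbb L_2$. Each of $\theta_0,\ldots,\theta_{m-1}$ is a polynomial of degree at most one in the $z_i$.

**Compare the highest degrees.** Define $s_j=f^j\partial_u^js$. Since $\partial_u=f^{-1}\partial_y$,

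$$s_{j+1}=\partial_ys_j-j\kappa_ys_j,$$

so every $s_j$ lies in $\mathbb L_2$.

Now $D_1=D_2+\theta_0\partial_y$. By (8) and induction, $D_1^js$ is a polynomial over $\mathbb L_2$ in $\theta_0,\ldots,\theta_{j-1}$. Its total degree is at most $j$, and its part of degree $j$ is $s_j\theta_0^j$. Finite rank gives

$$D_1^ms=\sum_{j<m}c_jD_1^js,\qquad c_j\in k.$$

Suppose $\psi\notin\mathbb L_2$. Then $\theta_0$ has a nonzero linear part in the $z_i$. Comparing terms of degree $m$ gives $s_m=0$, so $s$ is a polynomial in $u$ over $k$.

Its degree $n$ is positive because $s\notin k$. Then $\partial_u^ns$ is a nonzero element of $k$, and $f^n=s_n/\partial_u^ns\in\mathbb L_2$. This contradiction proves $\psi\in\mathbb L_2$, and hence $d\le3$.

**Exponential families.** Suppose $\kappa$ has finite rank and $\kappa_{xy}\ne0$. Ax's theorem states that if power series $v_1,\ldots,v_N$ in one variable are $\mathbb Q$-linearly independent modulo constants, then

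$$\operatorname{trdeg}_{\mathbb C}\mathbb C(v_1,\ldots,v_N,e^{v_1},\ldots,e^{v_N})\ge N+1$$

(Ax, 1971).

If $f^n\in\mathbb L_2$, then for all but countably many nearby $x$, the row $n\kappa(x,\cdot)$ and its exponential lie in one finitely generated extension of $\mathbb C$. These rows represent uncountably many classes modulo constants. Arbitrarily many of them are therefore $\mathbb Q$-linearly independent modulo constants, contradicting Ax's theorem. So the hypotheses on $f$ hold.

If $R$ has finite rank, then each

$$D_2^j\kappa_x=-(D_1-R\partial_u)^jR_u$$

has finite rank in $(x,u)$. A nonconstant row $h(y)$ of $\kappa_x$ is a $k$-linear combination of these functions. Hence FRDR implies LRQS in this case. Since $d\le3$ gives QPE, Corollary 1 yields $d\le2$. □

## E Proofs of Theorem 3 and Proposition 2

### E.1 A global affine coordinate

**Lemma 3.** *Let $F$ be analytic on a product of open intervals $\mathcal X\times\mathcal Y$, with $f>0$ and each conditional law carried by $\mathcal Y$. Suppose $1\le d\le2$, and fix $x_0\in\mathcal X$. There are a subinterval $\mathcal Y'$ and an increasing analytic diffeomorphism $w:\mathcal Y'\to\mathbb R$ such that*

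$$F(y\mid x)=G\{\alpha(x)w(y)+\beta(x)\}\quad\text{on }\mathcal X\times\mathcal Y'.$$

*Here $G,\alpha,\beta$ are analytic, $G'>0$, $\alpha>0$, and $(\alpha,\beta)$ is nonconstant and equals $(1,0)$ at $x_0$.*

*Proof.* Let $\mathfrak h$ be the Lie algebra generated by the rows of $\psi$. Its dimension is $d$. Let $\mathcal Y'$ be a component of the complement of its common zeros.

If $\mathfrak h$ is spanned by $\chi$, set $w=\int dy/\chi$. Otherwise $\mathfrak h$ is nonabelian, since commuting analytic vector fields on an interval are proportional. Choose a basis with $[\chi_1,\chi_2]=\chi_1$. At a zero of $\chi_1$ in $\mathcal Y'$, we would have $\chi_2\ne0$, and this linear differential equation would force $\chi_1\equiv0$. We may therefore set $w=\chi_2/\chi_1$, which satisfies $w'=1/\chi_1$.

In both cases, choose the sign so that $w$ increases. Then $\mathfrak h=\mathfrak p_d$ in the coordinate $w$.

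The maps $y\mapsto Q\{x,F(y\mid x_0)\}$ form the flow of $\psi$. They are diffeomorphisms of $\mathcal Y$ that fix the common zeros, so they map $\mathcal Y'$ onto itself. In the coordinate $w$, they are increasing affine maps.

A finite endpoint of $w(\mathcal Y')$ would be fixed by all these maps. Every row, and hence all of $\mathfrak h$, would vanish there, contradicting $\partial_w\in\mathfrak h$. Thus $w(\mathcal Y')=\mathbb R$. Take $G=F(\cdot\mid x_0)\circ w^{-1}$, and let $\alpha w+\beta$ be the inverse flow. □

An *exponential polynomial* is a finite linear combination of functions $w^je^{\lambda w}$ with $\lambda\in\mathbb C$. If it is bounded on $\mathbb R$, it is a trigonometric polynomial, with arbitrary real frequencies. The next lemma is a variant of the classical fact behind Dynkin (1951).

**Lemma 4.** *Let $\ell$ be analytic on $\mathbb R$, and let $\alpha,\beta$ be as in Lemma 3. If $\ell\{\alpha(x)w+\beta(x)\}$ has finite rank, then $\ell$ is an exponential polynomial. If $\alpha$ is nonconstant, then $\ell$ is a polynomial.*

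*Proof.* Put $z=\alpha w+\beta$, so that $z_x=\gamma_0(x)+\gamma_1(x)z$ with $\gamma_1=\alpha'/\alpha$. At a generic $x$, the linear relation among the $x$-derivatives reads

$$(\gamma_0+\gamma_1z)^N\ell^{(N)}(z)+\sum_{j<N}P_j(z)\ell^{(j)}(z)=0,$$

where $P_j$ is a polynomial of degree at most $j$. If $\alpha$ is constant, the coefficients are constant and $\gamma_0\ne0$. This proves the first claim in that case.

Otherwise, choose $x$ with $\gamma_1\ne0$. The only finite singular point is real, and $\ell$ is analytic there. Thus $\ell$ extends to an entire function. The degree bounds make infinity at worst a regular singular point, so $\ell$ has polynomial growth and is a polynomial. □

### E.2 Proof of Proposition 2

The function $F(y\mid x)$ is analytic and has finite rank, so the mechanism is CTM. Suppose the variables are dependent and the mechanism is FRDR or LRQS on some rectangle. Corollary 1 gives $1\le d\le2$.

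Apply Lemma 3, and then Lemma 4 with $\ell=G$. The bounded function $G$ is a trigonometric polynomial, so it cannot be strictly increasing on $\mathbb R$. This is a contradiction. The other direction follows by symmetry. □

### E.3 Proof of Theorem 3

If the stated conditions hold, then $(a(X),Y)$ is jointly Gaussian. The reverse conditional is PNL, so it belongs to both classes. We prove the converse.

**Reduce to an affine family.** Let $b_0=\inf b$. At a complex argument $y+it$, the forward conditional density has modulus at most $b_0^{-1}\exp\{t^2/(2b_0^2)\}$. Its integral against $p_X$ over any subinterval is therefore entire in $y$. It follows that the reverse conditional distribution function is analytic on $\mathcal X\times\mathbb R$. Moreover,

$$\log p(x\mid y)=\log p(x\mid0)+yT_1(x)+y^2T_2(x)+c(y),\qquad T_1=\frac{a}{b^2},\quad T_2=-\frac1{2b^2}.$$

This function has finite rank and a nonzero mixed derivative, and $T_2$ is bounded.

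Suppose the reverse conditional is FRDR or LRQS on some rectangle. Theorem 2 gives $d\le2$ in reverse. Apply Lemma 3 with the variables exchanged and base value $y=0$. This gives a coordinate $w:\mathcal X'\to\mathbb R$ on a subinterval of $\mathcal X$. With $\ell=\log G'$, for all real $w$ and $y$,

$$\ell\{\alpha(y)w+\beta(y)\}-\ell(w)=yT_1(w)+y^2T_2(w)+\tilde c(y). \tag{9}$$

The function $e^\ell$ is integrable, and Lemma 4 applies to $\ell$.

**The reverse scale is constant.** Suppose $\alpha$ is nonconstant. Then $\ell$ is a polynomial of some degree $n\ge1$. By (9), $T_1$ and $T_2$ are polynomials, so the bounded function $T_2$ is constant.

Comparing coefficients of $w^n$ shows that $\alpha(y)^n$ is affine in $y$. It is positive on $\mathbb R$ and hence constant, a contradiction. Thus $\alpha\equiv1$, and $\ell,T_1,T_2$ are exponential polynomials.

**The forward scale is constant.** Differentiating (9) in both variables gives

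$$\beta'(y)\,\ell''\{w+\beta(y)\}=T_1'(w)+2yT_2'(w). \tag{10}$$

Since $\beta$ is nonconstant and $\ell$ is analytic, $M=\operatorname{span}\{T_1',T_2'\}$ is the span of all translates of $\ell''$. In particular, $M$ is closed under differentiation.

If $T_2$ were nonconstant, it would be a nonconstant trigonometric polynomial. Then $M$ would contain $\cos\omega w$ and $\sin\omega w$ for some $\omega>0$, and would equal their span. This would make $\ell$ the sum of an affine function and a periodic function, contradicting integrability of $e^\ell$. Hence $T_2$, and therefore $b$, is constant.

**The transformed cause is Gaussian.** Now $M$ is one-dimensional, so $\ell''=Ce^{\lambda w}$ with $C\neq0$ and $\lambda$ real. By (10), $\beta'e^{\lambda\beta}$ is a nonzero constant. If $\lambda\ne0$, the positive function $e^{\lambda\beta}$ would be nonconstant and affine on $\mathbb R$. Hence $\lambda=0$.

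Thus $\ell$ is quadratic, and $a=b^2T_1$ is a nonconstant affine function of $w$. It is unbounded at both ends of $\mathcal X'$, so continuity of $a$ forces $\mathcal X'=\mathcal X$. Therefore $a:\mathcal X\to\mathbb R$ is a diffeomorphism.

Finally, Bayes' rule at $y=0$ shows that the density of $w(X)$ is proportional to $\exp\{\ell(w)+a^2/(2b^2)\}$. This is the exponential of a quadratic, so $w(X)$ and $a(X)$ are Gaussian. □
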